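# On the Size and Integrality Gap of Relaxations of the Feasible Subsystem Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an infeasible system $Ax\le b$, the MIN IIS COVER problem asks for a minimum-weight set of inequalities whose deletion restores feasibility. Its big-M relaxation is small but can be very weak. The relaxation by Irreducible Infeasible Subsystems (IISs) has a linear integrality gap but can be exponentially large. We prove that in the worst case there is essentially nothing in between. For every large $m$ there is a system of $m$ inequalities, with data in $\{0,\pm1\}$ and at most three variables per inequality, such that every linear or semidefinite relaxation of its Feasible Subsystem polytope satisfies
$$\text{size}\times\text{integrality gap}\ \ge\ 2^{\,m/(\log m)^{O(1)}}.$$
The relaxation may use additional variables and may depend arbitrarily on the system, but not on the weights. The bound is unconditional and optimal up to the polylogarithmic factor in the exponent. In particular, the IIS-inequalities, unlike the clique inequalities for stable sets, are in general not implied by any compact semidefinite relaxation.

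**Key words.** Infeasible linear systems – IIS-inequalities – Feasible Subsystem polytope – big-M formulation – extended formulations – semidefinite programming

## 1 Introduction

Let $\Sigma:\{Ax\le b\}$ be an infeasible system of $m$ inequalities in $n$ real variables. This paper concerns formulations of the following problem, which is the complementary version of the weighted maximum feasible subsystem problem.

MIN IIS COVER: *Given $\Sigma$ and weights $c\in\mathbb R^m_+$, find a set of inequalities of minimum weight whose deletion leaves a feasible system.*

Equivalently, one minimizes $\sum_i c_i(1-y_i)$ over the *Feasible Subsystem polytope* $P_{FS}(\Sigma)$, the convex hull of the incidence vectors $y$ of feasible subsystems.

Two formulations are in common use. The big-M formulation replaces the $i$th inequality by $a^ix\le b_i+M(1-y_i)$. The other uses the *Irreducible Infeasible Subsystems* (IISs), that is, the inclusion-minimal infeasible subsystems. Each IIS $S$ gives the *IIS-inequality*
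$$\sum_{i\in S}(1-y_i)\ge 1. \tag{1}$$
These inequalities underlie the exact algorithms of [20, 21] and the combinatorial Benders cuts of [6], which were introduced to avoid big-M constants. Amaldi, Pfetsch and Trotter [2] gave a geometric proof of Parker's theorem that they define facets of $P_{FS}(\Sigma)$, and showed that separating them is NP-hard.

Hardness of separation does not exclude a small relaxation that *implies* all the inequalities (1). The stable set polytope, with which [2] compares $P_{FS}$, is the classical example. Its clique inequalities are NP-hard to separate, yet they all hold on the theta body, which has a compact semidefinite description [11]. It is therefore natural to ask whether $P_{FS}$ has an analogue of the theta body, or at least a compact relaxation that implies (1) with a right-hand side of order $1/\mathrm{poly}(m)$.

We show that it has neither. For certain sparse $0,\pm1$ systems, every linear or semidefinite relaxation of size $R$ contains a point at which the left-hand side of some IIS-inequality is less than $R\,2^{-m/(\log m)^{O(1)}}$. On the same systems the big-M relaxation, of size $3m$, guarantees $2^{-O(m)}$.

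Lower bounds for extended formulations go back to Yannakakis [25]. Bounds for approximate formulations were obtained by transferring lower bounds from hierarchies, in [5, 14] for linear programs and in [15] for semidefinite programs. Exponential semidefinite bounds are recent [13, 18]. For covering problems with explicitly listed constraints, such as those in [3], the natural linear program is compact and has at most a linear gap, so the behavior described above cannot occur.

Covering inequalities with a small positive right-hand side have been studied in monotone complexity [12, 17]. The results closest to ours are two from that area. Fleming, Göös, Grosser and Robere [7] separate right-hand side $1$ from an arbitrarily small positive one. Göös et al. [8] show that low-degree Sherali–Adams refutations of certain easy formulas need coefficients of magnitude $\exp(n^{\Omega(1)})$. Both concern linear programming, and the second concerns one particular hierarchy.

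Section 2 reviews the classical formulations and states the main theorem. Sections 3 and 4 contain the main new ingredient: sparse equations that have no real solution, but that low-degree sums of squares can hardly distinguish from equations with an integer solution. Section 5 transfers this to arbitrary relaxations. A lemma on expanders is proved in the appendix.

We write $[m]=\{1,\dots,m\}$, identify inequalities with their indices, and take logarithms to base 2. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For $t\in\mathbb T:=\mathbb R/\mathbb Z$, let $\|t\|_{\mathbb T}$ be the distance to the nearest integer and let $\mathrm e(t)=\exp(2\pi i t)$, so that $|\mathrm e(t)-1|\le2\pi\|t\|_{\mathbb T}$. The *weight* of a vector $\theta$ over $\mathbb T$ is $\operatorname{wt}(\theta)=\sum_i\|\theta_i\|_{\mathbb T}$. It satisfies the triangle inequality.

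## 2 Relaxations of the Feasible Subsystem Polytope

**Definition 1.** A *relaxation of size $R$* is a set $Q$ with $P_{FS}(\Sigma)\subseteq Q\subseteq[0,1]^m$ that is an affine image of $\{X\in\mathcal L\mid X\succeq0\}$, where $\mathcal L$ is an affine space of real symmetric $R\times R$ matrices. Its *integrality gap* $\operatorname{gap}(Q)$ is the least $g\in[1,\infty]$ such that, for all $c\ge0$,
$$\min_{y\in P_{FS}(\Sigma)}\sum_ic_i(1-y_i)\ \le\ g\,\inf_{y\in Q}\sum_ic_i(1-y_i).$$

A linear extended formulation with $R$ inequalities is the special case of diagonal matrices. The requirement $Q\subseteq[0,1]^m$ adds at most $2m$ to the size. Nothing is assumed about the coefficients of the formulation or the time needed to find it.

### 2.1 The classical formulations

We recall the standard description of IISs; see also [2, Theorem 1].

**Theorem 1 (Motzkin [16]).** *If $S$ is an IIS, then $\operatorname{rank}(A_S)=|S|-1$ and there is $u>0$ with $uA_S=0$ and $ub_S<0$. In particular, $|S|\le n+1$.*

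Call a system *elementary* if $A$ and $b$ have entries in $\{0,\pm1\}$ and each row of $A$ has at most three nonzero entries.

**Proposition 1.** *Let $\Sigma$ be an infeasible system.*

1. *There is a linear relaxation of size at most $2^m$ with gap $1$.*
2. *The IIS-inequalities and the bounds $0\le y\le1$ give a relaxation with gap at most $n+1$.*
3. *If $\Sigma$ is elementary, the big-M formulation with $M=2^{m+2}$ is a relaxation of size $3m$ with gap at most $m4^{m+1}$.*

*Proof.* For (1), write $y$ as a convex combination of the vertices.

If every IIS contains an index with $1-y_i\ge1/g$, then deleting all such inequalities restores feasibility at cost at most $g\sum_ic_i(1-y_i)$. Together with Theorem 1, this proves (2).

For (3), Hadamard's inequality bounds all subdeterminants of $(A\ b)$ by $2^m$. By Cramer's rule, every feasible subsystem has a solution with $\|x\|_\infty\le2^m$, so the formulation is valid. The multipliers in Theorem 1 can likewise be chosen integral and at most $2^m$. Summing the big-M inequalities of an IIS $S$ with these multipliers gives $\sum_{i\in S}(1-y_i)\ge4^{-m-1}$. Now round as before. □

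### 2.2 Size versus gap

Our main result shows that the first and third formulations are close to optimal in the worst case.

**Theorem 2.** *There is an absolute constant $C$ such that, for every sufficiently large $m$, some elementary infeasible system $\Sigma$ with $m$ inequalities has the following property. For every relaxation $Q$ of $P_{FS}(\Sigma)$ of size $R$, there are an IIS $S$ and a point $y\in Q$ with*
$$\sum_{i\in S}(1-y_i)\ <\ R\cdot2^{-m/(\log m)^C}.$$

**Corollary 1.** *For these systems, every relaxation $Q$ of size $R$ satisfies*
$$R\cdot\operatorname{gap}(Q)\ \ge\ 2^{\,m/(\log m)^C},$$
*even if only $0/1$ weights are considered. Every relaxation on which all IIS-inequalities hold has size at least $2^{m/(\log m)^C}$.*

*Proof.* For the first assertion, let $c$ be the incidence vector of $S$. The integer optimum is then $1$. The second assertion is immediate. □

The corollary applies in particular to any hierarchy whose $t$th level is a relaxation of size $m^{O(t)}$. On these systems, its gap is still $2^{m/(\log m)^{O(1)}}$ after $m/(\log m)^{C+2}$ levels.

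The proof of Theorem 2 occupies Sections 3–5. Throughout, $D$ is a sufficiently large integer and
$$N=\lceil(\log D)^2\rceil,\qquad \beta=4N,\qquad W=\beta^3,\qquad \rho=D/W,\qquad \varepsilon=2^{-D}.$$
Thus $W$ tends to infinity and is polylogarithmic in $D$.

## 3 Barely Infeasible Systems of Equations

We construct an integer matrix $B$ with a real null vector $w$ that has many exponentially small positive entries. Modulo 1, every vector of small weight that is almost annihilated by $B$ will be close to a bounded multiple of $w$.

### 3.1 An arithmetic expander code

Let $I=[N]\times\mathbb Z_D$. The *shift* maps $i=(a,j)$ to $i^+=(a,j+1)$.

**Lemma 1.** *There is a family $\mathcal H$ of subsets of $I$, called checks, with the following properties. It consists of the $D$ shifts of each of at most $N/2$ sets. Each check has at most $N$ elements, and each element lies in at most $N$ checks. In every $T\subseteq I$ with $|T|\le D$, all but at most $|T|/6$ elements $i$ have a private check, that is, a check $H$ with $H\cap T=\{i\}$.*

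This is the expander code construction of Sipser and Spielman [24] on a random circulant graph [1]. For related quasi-cyclic codes see [19]. A proof is given in the appendix.

Let $B_0$ be the integer matrix with columns indexed by $I$ whose rows are the linear forms
$$\beta\theta_i-\theta_{i^+}\quad(i\in I),\qquad\qquad \sum_{i\in H}\theta_i\quad(H\in\mathcal H).$$

**Lemma 2.** *If $\theta\in\mathbb T^I$ and $\operatorname{wt}(\theta)\le D/\beta^2$, then $\operatorname{wt}(\theta)\le9\beta\operatorname{wt}(B_0\theta)$.*

*Proof.* Put $E=\operatorname{wt}(B_0\theta)$ and $E_i=\|\beta\theta_i-\theta_{i^+}\|_{\mathbb T}$. Let
$$T_1=\{i\mid\|\theta_i\|_{\mathbb T}\ge1/(2\beta)\}\ \subseteq\ T=\{i\mid\|\theta_i\|_{\mathbb T}\ge1/\beta^2\}.$$
Then $|T|\le D$. For $i\notin T_1$ we have
$$\beta\|\theta_i\|_{\mathbb T}=\|\beta\theta_i\|_{\mathbb T}\le\|\theta_{i^+}\|_{\mathbb T}+E_i. \tag{2}$$
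Summation gives $\operatorname{wt}(\theta)\le|T_1|/2+(\operatorname{wt}(\theta)+E)/\beta$, and hence $\operatorname{wt}(\theta)\le|T_1|+E$. It remains to show that $|T_1|\le8\beta E$. We may assume $|T_1|\ge2\beta E$.

By (2), every $i\in T\setminus T_1$ has $i^+\in T_1$ or $E_i\ge1/(2\beta)$. Therefore $|T|\le2|T_1|+2\beta E\le3|T_1|$. By Lemma 1, at least $|T_1|/2$ elements of $T_1$ have a private check with respect to $T$. These checks are distinct, and each contributes at least $1/(2\beta)-N/\beta^2=1/(4\beta)$ to $E$. Thus $E\ge|T_1|/(8\beta)$. □

**Lemma 3.** *There are $\omega\in[0,1)^I$ and $I_0\subseteq I$ with $|I_0|\ge D/4$ such that $B_0\omega$ is integral and $0<\omega_i\le\varepsilon$ for all $i\in I_0$.*

*Proof.* Let $P=\beta^D-1$. For $\tau\in(P^{-1}\mathbb Z/\mathbb Z)^N$, the vector $\theta_{a,j}=\beta^j\tau_a$ is well defined and annihilates the rows of the first kind. Shifting a check multiplies its value by $\beta$. The checks therefore impose at most $N/2$ linear conditions on $\tau$, and the solutions form a group of order at least $P^{N/2}$.

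Some coordinate $\tau_a$ thus ranges over a group of order $P'\ge P^{1/2}\ge\beta^{D/2}/2$. This group is $P'^{-1}\mathbb Z/\mathbb Z$, so there is a solution with $\tau_a=1/P'$. Let $\omega$ represent the corresponding $\theta$, and let $I_0=\{(a,j)\mid0\le j\le D/4\}$. On $I_0$ we have $\omega_{a,j}=\beta^j/P'\le2\beta^{-D/4}\le\varepsilon$. □

### 3.2 A real null vector

The vector $\omega$ is a null vector only modulo 1, so it can certify only integer infeasibility. Appending the column $-B_0\omega$ would give a real null vector, but this column may be dense. We split it into sparse pieces and tie the pieces together.

**Proposition 2.** *There are $B\in\mathbb Z^{p\times r}$, $w\in\mathbb R^r$ and $I_0\subseteq[r]$ with the following properties.*

1. *We have $p,r\le DW$, and every column of $B$ is nonzero and has $\ell_1$-norm at most $W$.*
2. *We have $Bw=0$, $|I_0|\ge D/4$, and $0<w_v\le\varepsilon$ for $v\in I_0$.*
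3. *For every $\vartheta\in\mathbb T^r$ with $\operatorname{wt}(\vartheta)\le\rho$ there is $t\in[-1,1]$ such that $\operatorname{wt}(\vartheta-tw)\le W\operatorname{wt}(B\vartheta)$.*

*Proof.* Index the rows of $B_0$ by $\mathbb Z_s$, where $ND\le s\le2ND$. The integer vector $\kappa=B_0\omega$ satisfies $|\kappa_c|\le\beta$. Introduce a new coordinate $\varphi_c$ for each $c\in\mathbb Z_s$. Let the rows of $B$ be the following linear forms in $\vartheta=(\theta,\varphi)$:
$$(B_0\theta)_c-\kappa_c\varphi_c,\qquad\qquad\varphi_{c+2^j}-\varphi_c\qquad(c\in\mathbb Z_s,\ 1\le2^j<s).$$
Put $w=(\omega,\mathbf 1)$. Then (2) holds. Moreover $r\le3ND$, $p\le2N^2D$, and all columns are nonzero with $\ell_1$-norm at most $2\beta$. This gives (1).

For (3), let $E=E'+E''$ be the weight of $B\vartheta$, split according to the two kinds of rows. If $E\ge\operatorname{wt}(\vartheta)$, take $t=0$. So assume $E<\operatorname{wt}(\vartheta)$.

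For any $0\le d<s$, the binary expansion of $d$ and the triangle inequality give $\sum_c\|\varphi_{c+d}-\varphi_c\|_{\mathbb T}\le E''$. By averaging, there is $c_0$ with $\sum_c\|\varphi_c-\varphi_{c_0}\|_{\mathbb T}\le E''$. Let $t\in[-\frac12,\frac12]$ represent $\varphi_{c_0}$, and put $\theta'=\theta-t\omega$. Since $\operatorname{wt}(t\omega)\le s|t|\le\operatorname{wt}(\varphi)+E$, we have
$$\operatorname{wt}(\theta')\le\operatorname{wt}(\vartheta)+E\le2\rho\le D/\beta^2.$$
Furthermore,
$$(B_0\theta')_c=\big((B_0\theta)_c-\kappa_c\varphi_c\big)+\kappa_c(\varphi_c-t),$$
so $\operatorname{wt}(B_0\theta')\le E'+\beta E''\le\beta E$. Lemma 2 now yields $\operatorname{wt}(\vartheta-tw)\le9\beta^2E+E\le WE$. □

Let $B_u$ denote the $u$th column of $B$. For $v\in I_0$, consider the equations
$$B_u\cdot z=\delta_{uv}\qquad(u\in[r]), \tag{3}$$
where $\delta_{uv}$ is the Kronecker symbol. Summing them with the multipliers $w_u$ gives $0=w_v$. Hence (3) has no real solution.

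## 4 Pseudo-solutions

We now construct a linear functional that behaves, up to errors of order $\varepsilon$, like the expectation over random integer solutions of (3). The use of equivalence classes of characters comes from the parity lower bounds of Grigoriev [10] and Schoenebeck [23]. Here it must be combined with a window that confines $z$ to a box. The phases involved are also only approximately consistent, as they must be for a system refuted by linear algebra.

Put
$$\sigma=W^7,\qquad q=W^9,\qquad\eta=\frac{\rho}{28W},\qquad \mathcal B=\{-\sigma,\dots,\sigma\}^p.$$
Let $G=(q^{-1}\mathbb Z/\mathbb Z)^p$ and $\Omega_j=\{\xi\in G\mid\operatorname{wt}(\xi)\le j\eta\}$. For $\xi\in G$ write $\chi_\xi(z)=\mathrm e(\xi\cdot z)$.

**Proposition 3.** *There are an index $v\in I_0$, a linear functional $L$ on the complex functions on $\mathcal B$, and vectors $\mathbf u_\xi$ $(\xi\in\Omega_1)$ in a complex inner product space such that:*

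1. *$\operatorname{Re}L(1)\ge1/3$, and $|L(\chi_\xi)|\le2$ for all $\xi\in G$;*
2. *$|L(\chi_{\xi-\xi'})-\langle\mathbf u_\xi,\mathbf u_{\xi'}\rangle|\le8\varepsilon$ for all $\xi,\xi'\in\Omega_1$;*
3. *$|L(\mathbb 1[B_u\cdot z\ne\delta_{uv}])|\le9\varepsilon$ for all $u\in[r]$.*

*Proof.* **a) Phases.** Let $\Gamma$ be the set of $h\in G$ of the form $B\vartheta$ with $\vartheta\in\mathbb T^r$ and $\operatorname{wt}(\vartheta)\le\rho$. Proposition 2 has two consequences. First, for each $h\in\Gamma$ we can fix $\vartheta(h)\in\mathbb T^r$ with
$$B\vartheta(h)=h,\qquad\operatorname{wt}(\vartheta(h))\le W\operatorname{wt}(h). \tag{4}$$
Second,
$$B\vartheta=0\ \text{ and }\ \operatorname{wt}(\vartheta)\le\rho\quad\Longrightarrow\quad\|\vartheta_v\|_{\mathbb T}\le\varepsilon\ \text{ for all }v\in I_0. \tag{5}$$

For $\zeta,\zeta'\in\Omega_7$, write $\zeta\sim\zeta'$ if $\zeta-\zeta'\in\Gamma$. This relation is reflexive and symmetric. It is transitive because, by (4), the sum of the two relevant lifts has weight at most $28W\eta=\rho$. Assign orthonormal vectors $\mathbf e_{[\zeta]}$ to the classes.

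For an index $v\in I_0$ to be chosen, define
$$\psi(h)=\begin{cases}\mathrm e(\vartheta(h)_v)&\text{if }h\in\Gamma\cap\Omega_4,\\0&\text{otherwise.}\end{cases}$$

**b) The functional.** Let $f(\zeta)=\prod_{i=1}^p\cos^{2\sigma}(\pi\zeta_i)\in[0,1]$, and put
$$\mu(\xi)=\sum_{\zeta,\zeta'\in G}f(\zeta)f(\zeta')\,\psi(\zeta-\zeta'+\xi),\qquad Z=\sum_{\substack{\zeta,\zeta'\in\Omega_1\\ \zeta\sim\zeta'}}f(\zeta)f(\zeta').$$
The term $\zeta=\zeta'=0$ shows that $Z\ge1$. Expanding $\psi(h)=\sum_{z\in\mathbb Z_q^p}\Psi(z)\,\mathrm e(h\cdot z)$ gives
$$\mu(\xi)=\sum_{z\in\mathbb Z_q^p}\Psi(z)\,\Big|\sum_{\zeta\in G}f(\zeta)\,\mathrm e(\zeta\cdot z)\Big|^2\chi_\xi(z).$$
The function $\cos^{2\sigma}(\pi t)$ is a combination of the $\mathrm e(jt)$ with $|j|\le\sigma$. Hence the inner sum vanishes unless $z$ is congruent to a point of $\mathcal B$. It follows that there is a linear functional $L$ on the functions on $\mathcal B$ with $L(\chi_\xi)=\mu(\xi)/Z$ for all $\xi\in G$.

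Define $\mu_0$ like $\mu$, but with $\zeta,\zeta'$ restricted to $\Omega_1$. We have $\cos(\pi t)\le\exp(-\pi^2t^2/2)$ for $|t|\le1/2$. By Cauchy–Schwarz, this gives $f(\zeta)\le\exp(-9\sigma\eta^2/p)$ outside $\Omega_1$. Consequently, for all $\xi$,
$$|\mu(\xi)-\mu_0(\xi)|\le q^{2p}\exp(-9\sigma\eta^2/p)\le\exp\big(18DW\ln W-\tfrac{9}{784}DW^2\big)\le\varepsilon. \tag{6}$$

**c) Proof of (1).** For $h\in\Gamma\cap\Omega_2$, the average of $\|\vartheta(h)_v\|_{\mathbb T}$ over $v\in I_0$ is at most $\rho/|I_0|\le4/W$. So the average of $\operatorname{Re}\psi(h)$ is at least $1/2$. We may therefore fix $v\in I_0$ with $\operatorname{Re}\mu_0(0)\ge Z/2$.

For $\xi\in\Omega_6$, the vector $\sum_{\zeta\in\Omega_1}f(\zeta)\,\mathbf e_{[\zeta+\xi]}$ has squared norm exactly $Z$. By Cauchy–Schwarz,
$$\sum_{\zeta,\zeta'\in\Omega_1}f(\zeta)f(\zeta')\,\mathbb 1[\zeta+\xi\sim\zeta'+\xi']\le Z\qquad(\xi,\xi'\in\Omega_6). \tag{7}$$
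Taking $\xi'=0$ shows that $|\mu_0(\xi)|\le Z$ on $\Omega_6$. Outside $\Omega_6$ we have $\mu_0(\xi)=0$, because $\psi$ is supported on $\Omega_4$. Together with (6), this proves (1).

**d) Proof of (2).** In each class that meets $\Omega_2$, choose a representative in $\Omega_2$. For $\zeta\in\Omega_2$ with representative $\zeta^*$, put $\mathbf v_\zeta=\psi(\zeta-\zeta^*)\,\mathbf e_{[\zeta]}$.

If $\zeta\sim\zeta'$ both lie in $\Omega_2$, then
$$\vartheta(\zeta-\zeta')-\vartheta(\zeta-\zeta^*)+\vartheta(\zeta'-\zeta^*)$$
is annihilated by $B$ and has weight at most $12W\eta\le\rho$. By (5), it follows that for all $\zeta,\zeta'\in\Omega_2$,
$$|\psi(\zeta-\zeta')-\langle\mathbf v_\zeta,\mathbf v_{\zeta'}\rangle|\le2\pi\varepsilon\cdot\mathbb 1[\zeta\sim\zeta'].$$
Put $\mathbf u_\xi=Z^{-1/2}\sum_{\zeta\in\Omega_1}f(\zeta)\,\mathbf v_{\zeta+\xi}$. By (7), $\mu_0(\xi-\xi')/Z$ differs from $\langle\mathbf u_\xi,\mathbf u_{\xi'}\rangle$ by at most $2\pi\varepsilon$. Now (6) gives (2).

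**e) Proof of (3).** Let $t\in q^{-1}\mathbb Z/\mathbb Z$ and $h\in\Omega_2$, and put $h'=h+tB_u$. Since $\operatorname{wt}(tB_u)\le W\le\eta$, we have $h'\in\Omega_3$. Let $\mathbf 1_u$ be the $u$th unit vector. Adding $\pm t\mathbf 1_u$ to a lift as in (4) shows that $h\in\Gamma$ if and only if $h'\in\Gamma$. In that case (5) applies to $\vartheta(h')-\vartheta(h)-t\mathbf 1_u$. Hence
$$|\psi(h')-\mathrm e(t\delta_{uv})\psi(h)|\le2\pi\varepsilon\cdot\mathbb 1[h\in\Gamma].$$
Sum this over $h=\zeta-\zeta'$ with the weights $f(\zeta)f(\zeta')$, and use (6) twice. The result is
$$\big|L\big(\mathrm e(t(B_u\cdot z-\delta_{uv}))\big)-L(1)\big|\le9\varepsilon.$$
Averaging over $t$ turns the exponential into the indicator of $B_u\cdot z\equiv\delta_{uv}\pmod q$. On $\mathcal B$ this congruence is an equality, because $W\sigma+1<q$. □

## 5 The Lower Bound

### 5.1 The system

Fix $v$ as in Proposition 3. Write each left-hand side in (3) as a sum of at most $W$ terms $\pm z_i$, and introduce a variable for each partial sum. The equation is then replaced by
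$$s_1=\pm z_{i_1},\qquad s_j=s_{j-1}\pm z_{i_j}\ \ (j\ge2),\qquad s_{\rm last}=\delta_{uv}.$$
This gives an infeasible system $\Sigma_0$ of $m_0$ equations in $\ell$ variables, where $r\le m_0\le2DW^2$ and $\ell\le2DW^2$. Let $\operatorname{viol}(z')$ be the number of equations of $\Sigma_0$ violated by $z'$.

Let $\Lambda z$ be the vector $z$ extended by its partial sums, and let $\mathcal A$ be the set of integers in $(-q/2,q/2]$. For $z\in\mathcal B$ we have $\Lambda z\in\mathcal A^\ell$, and $\operatorname{viol}(\Lambda z)$ is the number of equations (3) violated by $z$.

Put
$$\lambda=W^{15},\qquad k=6\lambda^4q^2,\qquad\Delta=\frac{\eta}{W}=\frac{D}{28W^3}.$$
The system $\Sigma$ has $k$ copies $x_{i,1},\dots,x_{i,k}$ of the $i$th variable of $\Sigma_0$. For every equation of $\Sigma_0$ and every choice of one copy of each of its variables, $\Sigma$ contains the resulting equation, written as two inequalities. Thus $\Sigma$ is elementary and has at most $2k^3m_0=D(\log D)^{O(1)}$ inequalities.

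For $\gamma\in[k]^\ell$, let $x_\gamma=(x_{i,\gamma_i})_{i\in[\ell]}$, and let $S_\gamma$ be the subsystem that uses only these copies. For $x\in\mathcal A^{\ell\times k}$, let $y(x)$ be the incidence vector of the inequalities satisfied by $x$. We use only the following facts:
$$S_\gamma\text{ is infeasible},\qquad y(x)\in P_{FS}(\Sigma),\qquad\sum_{i\in S_\gamma}(1-y_i(x))=\operatorname{viol}(x_\gamma). \tag{8}$$

### 5.2 From relaxations to sums of squares

Let $Q$ be a relaxation of size $R$, and put $\delta_\gamma=\inf_{y\in Q}\sum_{i\in S_\gamma}(1-y_i)\ge0$. The next lemma is the usual factorization theorem [9, 25], with a rescaling in the spirit of [4].

**Lemma 4.** *There are positive semidefinite matrices $U_\gamma$ and $V(x)$ with $\|U_\gamma\|\le m_0$ and $\|V(x)\|\le R$ such that*
$$\operatorname{viol}(x_\gamma)-\delta_\gamma=\langle U_\gamma,V(x)\rangle\qquad\text{for all }\gamma\in[k]^\ell,\ x\in\mathcal A^{\ell\times k}.$$

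*Proof.* By restricting to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality then gives $U_\gamma\succeq0$ such that $\sum_{i\in S_\gamma}(1-y_i)-\delta_\gamma=\langle U_\gamma,X\rangle$ whenever $X\in\mathcal L$ is mapped to $y$. Let $V(x)\succeq0$ be a preimage of $y(x)$.

Restrict all matrices to the sum of the ranges of the $V(x)$. Choose a convex combination of the $V(x)$ of maximum determinant. After a congruence, with the inverse congruence applied to the $U_\gamma$, this combination is the identity. Differentiating $\ln\det$ in the direction of $V(x)$ gives $\operatorname{tr}V(x)\le R$. Also, $\operatorname{tr}U_\gamma$ is a convex combination of the numbers $\langle U_\gamma,V(x)\rangle\le m_0$. For positive semidefinite matrices, the trace bounds the Frobenius norm. □

We next turn the factorization into a sum of squares whose high-degree terms are small. This transfer principle is due to Lee, Raghavendra and Steurer [15], and exponentially strong semidefinite bounds have since been proved in [13, 18]. We claim no novelty for the principle, and prove the quantitative form that we need. Part a) of the proof is a variant of the Powers–Størmer inequality [22].

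A *pattern* $\alpha$ assigns values in $\mathcal A$ to some of the $\ell$ coordinates. Let $|\alpha|$ be the number of assigned coordinates, and let $\mathbb 1_\alpha(z')$ indicate that $z'$ agrees with $\alpha$.

**Lemma 5.** *There are $\gamma\in[k]^\ell$ and vectors $g_\alpha$ with $\|g_\alpha\|^2\le m_0R$ such that*
$$\operatorname{viol}(z')-\delta_\gamma=\Big\|\sum_\alpha\lambda^{-|\alpha|}\,\mathbb 1_\alpha(z')\,g_\alpha\Big\|^2\qquad\text{for all }z'\in\mathcal A^\ell.$$

*Proof.* All expectations below are uniform.

**a) Square roots.** Let $X,Y\succeq0$, $E=X-Y$ and $d=\|X^2-Y^2\|$. We claim that
$$\|E^2\|^2\le2d^2,\qquad\|YE\|^2\le2d^2. \tag{9}$$
Put $K=X+Y$. Then $KE+EK=2(X^2-Y^2)$ and $\operatorname{tr}(KEKE)=\|K^{1/2}EK^{1/2}\|^2\ge0$. Therefore $\|KE\|^2\le2d^2$.

If $\mathbf a$ is a unit eigenvector of $E$ with eigenvalue $t$, then $|t|\le\mathbf a^{\top}K\mathbf a\le\|K\mathbf a\|$, so $\|E^2\mathbf a\|\le\|KE\mathbf a\|$. Summing over an eigenbasis gives $\|E^2\|\le\|KE\|$. Since $YE=(KE-E^2)/2$, the claim follows.

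**b) One variable.** Let $V$ be any function from $\mathcal A^k$ to the positive semidefinite matrices of some order. For $j\in[k]$ and $a\in\mathcal A$, put
$$V_0=\mathbb E\,V,\quad V_{j,a}=\mathbb E[V\mid x_j=a],\quad E_{j,a}=V_{j,a}^{1/2}-V_0^{1/2},\quad d_{j,a}=\|V_{j,a}-V_0\|.$$
Let $F_j$ be the block row $\big(V_0^{1/2},\ (\lambda E_{j,a})_{a\in\mathcal A}\big)$, and let $V'_j=F_j^{\top}F_j\succeq0$. Let $J_a$ be the block column with the identity in the first position, $\lambda^{-1}$ times the identity in position $a$, and zeros elsewhere. Then $F_jJ_a=V_{j,a}^{1/2}$, so
$$V_{j,a}=J_a^{\top}V'_jJ_a. \tag{10}$$
By (9), $\|E_{j,a}E_{j,a'}\|^2=\langle E_{j,a}^2,E_{j,a'}^2\rangle\le2d_{j,a}d_{j,a'}$. Adding up the blocks of $V'_j$ gives
$$\|V'_j\|^2\le\|V_0\|^2+4\lambda^2\sum_ad_{j,a}^2+2\lambda^4\Big(\sum_ad_{j,a}\Big)^2\le\|V_0\|^2+k\,\mathbb E_a\,d_{j,a}^2.$$
The constant $V_0$ and the $k$ functions $x\mapsto V_{j,x_j}-V_0$ are the projections of $V$ onto mutually orthogonal subspaces. Bessel's inequality thus yields
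$$\mathbb E_j\|V'_j\|^2\le\|V_0\|^2+\sum_j\mathbb E_a\,d_{j,a}^2\le\mathbb E\|V\|^2. \tag{11}$$

**c) All variables.** Take $V$ from Lemma 4. Apply b) to the first row of $x$, separately for each value of the other rows. Average (11) over those rows, and choose $j=\gamma_1$ so that the mean squared norm does not increase. Apply b) to the second row of the resulting function $V'_{\gamma_1}$, and continue in this way.

After $\ell$ steps we have $\gamma$ and one matrix $V^*\succeq0$ with $\|V^*\|\le R$, whose blocks are indexed by pairs of patterns. Repeated use of (10) gives
$$\mathbb E[V(x)\mid x_\gamma=z']=\sum_{\alpha,\alpha'}\lambda^{-|\alpha|-|\alpha'|}\,\mathbb 1_\alpha(z')\mathbb 1_{\alpha'}(z')\,V^*_{\alpha\alpha'}.$$
Write $V^*_{\alpha\alpha'}=F_\alpha^{\top}F_{\alpha'}$, and let $g_\alpha$ be $F_\alpha U_\gamma^{1/2}$, regarded as a vector. Taking the inner product with $U_\gamma$ proves the identity. Finally, $\|g_\alpha\|^2=\langle U_\gamma,V^*_{\alpha\alpha}\rangle\le m_0R$. □

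### 5.3 Proof of the main theorem

*Proof of Theorem 2.* Take $\gamma$ from Lemma 5 and substitute $z'=\Lambda z$ with $z\in\mathcal B$.

For $a\in\mathcal A$, the indicator of $(\Lambda z)_i=a$ is the average of $\mathrm e(t((\Lambda z)_i-a))$ over $t\in q^{-1}\mathbb Z/\mathbb Z$. Each coordinate of $\Lambda z$ involves at most $W$ coordinates of $z$. Hence $\mathbb 1_\alpha(\Lambda z)$ is an average of characters $\chi_\xi$, with coefficients of modulus one and with $\operatorname{wt}(\xi)\le W|\alpha|$. Expanding all patterns, without collecting terms, we obtain
$$\operatorname{viol}(\Lambda z)-\delta_\gamma=\Big\|\sum_j\mathbf c_j\chi_{\xi_j}(z)\Big\|^2=\sum_{j,j'}\langle\mathbf c_j,\mathbf c_{j'}\rangle\,\chi_{\xi_j-\xi_{j'}}(z). \tag{12}$$
Call $j$ *low* if it comes from a pattern with $|\alpha|\le\Delta$, and *high* otherwise. Low indices have $\xi_j\in\Omega_1$. We have
$$\sum_\alpha(4/\lambda)^{|\alpha|}=(1+4q/\lambda)^\ell\le\exp(8D/W^4)\le2^{\Delta/2}.$$
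It follows that
$$\sum_j\|\mathbf c_j\|\le\sqrt{m_0R}\;2^{\Delta/2},\qquad\sum_{j\text{ high}}\|\mathbf c_j\|\le\sqrt{m_0R}\;2^{\Delta/2}\,4^{-\Delta}.$$

Apply $\operatorname{Re}L$ to (12). By Proposition 3(2), the pairs of low indices contribute at least
$$\Big\|\sum_{j\text{ low}}\mathbf c_j\otimes\mathbf u_{\xi_j}\Big\|^2-8\varepsilon\,m_0R\,2^\Delta\ \ge\ -8m_0R\,2^{-\Delta},$$
where we used $\varepsilon\le4^{-\Delta}$. By Proposition 3(1), the other pairs contribute at least $-4m_0R\,2^{-\Delta}$. By parts (1) and (3) of the same proposition, the left-hand side is at most $9r\varepsilon-\delta_\gamma/3$. Therefore
$$\delta_\gamma\le63\,m_0R\,2^{-\Delta}<R\,2^{-\Delta/2}.$$
So some $y\in Q$ has $\sum_{i\in S_\gamma}(1-y_i)<R\,2^{-\Delta/2}$. The infeasible subsystem $S_\gamma$ contains an IIS $S$. Since $y\le\mathbf 1$, the same bound holds for $S$.

Given a large $m$, choose $D=\lfloor m/(\log m)^{C'}\rfloor$ with $C'$ so large that $\Sigma$ has at most $m$ inequalities. Pad $\Sigma$ to exactly $m$ inequalities by sign constraints on new variables. Extending $y(x)$ by zeros preserves (8). Finally, $\Delta/2\ge m/(\log m)^C$ for a suitable absolute constant $C$. □

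The system $\Sigma$ is highly degenerate, but degeneracy is not the cause of the lower bound.

**Corollary 2.** *For every sufficiently large $m$, the property in Theorem 2 holds for all systems in a nonempty open set of real systems with $m$ inequalities. In particular, it holds for some systems in general position.*

*Proof.* Before padding, add the inequalities $\pm x_{i,j}\le q$ to $\Sigma$ and to every $S_\gamma$. On the box $\|x\|_\infty\le2q$, the largest violation in $S_\gamma$ is bounded below by a positive constant. Increase all right-hand sides by a sufficiently small amount, and then perturb all data by much less.

The perturbed bounds still confine $x$ to this box, so every $S_\gamma$ remains infeasible. Each of the finitely many points $x\in\mathcal A^{\ell\times k}$ still satisfies the inequalities that it satisfied before. Thus (8) holds with the same vectors $y(x)$, and the proof applies unchanged. □

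## 6 Concluding Remarks

For elementary systems, the best product of size and integrality gap lies in the worst case between $2^{m/(\log m)^{O(1)}}$ and $2^{O(m)}$. This holds for linear and semidefinite relaxations alike, and the big-M formulation attains the upper bound.

The theorem concerns relaxations that are fixed before the weights are given. It does not restrict methods that generate IIS-inequalities in response to a particular objective [6, 20, 21]. Rather, it shows that no compact linear or semidefinite formulation can replace them in general. The gap is measured for the deletion problem, and we make no claim about the ratio for the maximization version.

Several questions remain open. Can the polylogarithmic loss be removed? We have not tried to optimize $C$. Do totally unimodular systems have compact relaxations that imply all IIS-inequalities? Is there always a convex set between $P_{FS}(\Sigma)$ and the IIS relaxation that can be separated in polynomial time, although it need not have a compact semidefinite description?

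## Appendix

*Proof of Lemma 1.* Let each label $a\in[N]$ make 100 independent uniform choices from $[\lfloor N/4\rfloor]$. Expose the choices of a given set of $t$ labels one at a time. Each repeats an earlier value with probability at most $500t/N$. The probability that some set of $t$ labels has at least $2t$ repeats is therefore at most
$$(3N/t)^t\,2^{100t}\,(500t/N)^{2t}.$$
For a small absolute constant $\alpha>0$, this is at most $4^{-t}$ whenever $t\le\alpha N$. Fix an outcome in which every set of $t$ labels, $1\le t\le\alpha N$, has fewer than $2t$ repeats. Let $R_c$ be the set of labels that chose $c$. In a set of $t\le\alpha N$ labels, at most $4t$ choices share their value with another choice. Hence all but at most $t/25$ of the labels are the only member of the set in some $R_c$.

Since $N\ge(\log D)^2$, Hoeffding's inequality and a union bound give $s_1,\dots,s_N\in\mathbb Z_D$ with
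$$\Big|\sum_a\mathrm e(ls_a/D)\Big|\le\alpha N/50\qquad\text{for all }l\not\equiv0\pmod D.$$
Form a bipartite multigraph on two copies of $\mathbb Z_D$, in which the edge $(a,j)\in I$ has label $a$ and joins the left vertex $j$ to the right vertex $j+s_a$. Its bipartite adjacency matrix is circulant, and the above sums are its nontrivial eigenvalues. So the number of edges between vertex sets $X$ and $Y$ on opposite sides is at most
$$N|X||Y|/D+(\alpha N/50)\sqrt{|X||Y|}. \tag{13}$$

Every vertex has exactly one incident edge with each label. For each vertex and each $c$, take as a check the incident edges with labels in $R_c$. These checks are the shifts of $2\lfloor N/4\rfloor$ sets, and they satisfy the stated size and incidence bounds.

Let $|T|\le D$. Call a vertex *heavy* if it meets more than $\alpha N$ edges of $T$. Each side has at most $|T|/(\alpha N)$ heavy vertices. By (13), the number of edges with two heavy ends is at most
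$$|T|\big(1/(\alpha^2N)+1/50\big)\le|T|/25.$$
At a vertex that is not heavy, at most a fraction $1/25$ of the incident edges of $T$ lack a private check. This accounts for at most $2|T|/25$ further edges. Altogether, at most $3|T|/25\le|T|/6$ elements of $T$ have no private check. □
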